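# THE RELATIVE POWER OF CUTTING PLANES IN FORMULATIONS OF THE MULTI-ITEM CAPACITATED LOT-SIZING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard strong formulations of the multi-item capacitated lot-sizing problem all give the same linear programming bound. We show that their cutting planes can differ exponentially in power. We construct instances with $T$ periods and small, time-varying integer data on which $O(T)$ elementary disjunctive cuts, added in two rounds, close the whole gap of the shortest path formulation. On the same instances, branch-and-cut in the classical or facility location variables needs $2^{\Omega(T^{1/6}/\log^2T)}$ cuts and nodes to certify any fixed fraction of the optimum above $7/8$. The lower bound allows two-way branching on arbitrary hyperplanes and every cut implied by the single-item constraints and a bounded number of aggregated rows, including all split cuts. A second family gives the same separation between cuts in the column generation variables and cuts in the shortest path variables. These results answer, in the worst case, questions raised by Chen and Thizy in 1990.

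## 1. Introduction

In multi-item capacitated lot-sizing, several products share one resource over a finite horizon, and known demands must be met on time at the least set-up, production and inventory cost. Most exact methods start from one bound, the Lagrangian relaxation of the capacity constraints. It can be computed from the classical formulation with the $(l,S)$ inequalities [5], from the facility location formulation [19], from the shortest path formulation [13], or by column generation [12,20].

Chen and Thizy [9] ranked the relaxations of the classical and shortest path formulations, and showed that the same algorithms solve both. They ended with two questions. How do the cutting planes of the two formulations compare? Can a master problem be strengthened by cuts and still profit from having few linking rows?

We prove that the answer to the second question depends on the variables in which the cuts are written. On one family of instances, linearly many shortest path cuts give the optimum, whereas a branch-and-cut run of polynomial size in the classical or facility location variables closes a vanishing fraction of a gap of about one eighth. On a second family, the column generation variables have the same advantage over the shortest path variables. All the formulations have the same integer variables. Only their continuous variables differ.

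The closest earlier result is that of Bodur, Dash and Günlük [7], who show that extended formulations can have stronger split closures. Their general construction requires an inner description of the relaxation, and it concerns the strength of closures rather than the number of cuts. In proof complexity, polynomial reasoning is known to be exponentially stronger than linear cuts on some formulas [16,17]. We exploit the same phenomenon, by showing that a standard lot-sizing variable can act as the product of two decisions.

In column generation, cuts in the original variables are called robust [21]. Non-robust cuts are known to be effective in computation [18], and the translation of cuts between master and arc variables is studied in [25]. We know of no earlier superpolynomial separation between the two kinds. Dey and Shah [11] give exponential branch-and-bound trees for uncapacitated lot-sizing, but every formulation considered here solves their instances at the root.

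Our lower bound uses the interpolation method of Pudlák [22], extended to split cuts in [10], to semantic cuts in [14], and to general branching by Gläser and Pfetsch [15]. We combine it with the sunflower argument for matchings of Cavalar et al. [8]. The versions that we need are proved in full from one quoted lemma on random sets.

Section 2 recalls the formulations. Section 3 defines the cuts and states the results. Section 4 describes the instances, section 5 gives the cuts that solve them, and section 6 proves the lower bound. Logarithms are to base 2.

## 2. Four formulations of the problem

We use the notation of [9], with $I$ products, $T$ periods and $d_{it\tau}=\sum_{j=t}^{\tau}d_{ij}$. The classical formulation is:

$$\mathbf P:\quad v(P)=\min\sum_{i,t}\,(p_{it}x_{it}+s_{it}y_{it}+h_{it}z_{it})\tag{1}$$

subject to, for all $i$ and $t$,

$$z_{it}=z_{i,t-1}+x_{it}-d_{it},\qquad z_{it}\ge0,\qquad z_{i0}=z_{iT}=0,\tag{2}$$

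$$\sum_i a_ix_{it}\le c_t,\tag{3}$$

$$0\le x_{it}\le d_{itT}\,y_{it},\qquad y_{it}\in\{0,1\}.\tag{4}$$

Here $x$, $y$ and $z$ denote production, set-ups and inventory. The other formulations retain (1)–(3) and the binary variables $y$, and express $x$ through new variables.

In the *facility location formulation* $\mathbf P^F$, the variable $w_{it\tau}$, $t\le\tau$, is the amount made in period $t$ for period $\tau$:

$$\sum_{t\le\tau}w_{it\tau}=d_{i\tau},\qquad 0\le w_{it\tau}\le d_{i\tau}y_{it},\qquad x_{it}=\sum_{\tau\ge t}w_{it\tau}.\tag{5}$$

In the *shortest path formulation* $\mathbf P'$, each product sends one unit of flow from node $1$ to node $T+1$. The flow on the arc from $t$ to $\tau+1$ is $x_{it\tau}\ge0$, and

$$\sum_{\tau\ge t:\ d_{it\tau}>0}x_{it\tau}\le y_{it},\qquad x_{it}=\sum_{\tau\ge t}d_{it\tau}x_{it\tau}.\tag{6}$$

The *master formulation* $\mathbf P''$ adds to $P'$ a weight $\theta_{i\pi}\ge0$ for each path $\pi$ from $1$ to $T+1$:

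$$\sum_\pi\theta_{i\pi}=1,\qquad x_{it\tau}=\sum_{\pi\ni(t,\tau+1)}\theta_{i\pi}.\tag{7}$$

The linear relaxations of $P^F$, $P'$, $P''$, and of $P$ with the $(l,S)$ inequalities, all have the value $v(P_3)$ of the Lagrangian relaxation of (3) [5,9,13,19].

In each formulation, $X$ denotes the set of points satisfying all constraints except (3), *including integrality*. Its convex hull is a polytope.

## 3. Cutting planes and their relative power

### 3.1. ELEMENTARY CUTS

An *elementary cut* for a linear relaxation is an inequality that holds on both of its faces $y_{it}=0$ and $y_{it}=1$, for one pair $(i,t)$. These are the lift-and-project cuts of [4]. A *round* adds elementary cuts that are all derived from the same relaxation. Our upper bounds use only these cuts.

### 3.2. BRANCH-AND-CUT CERTIFICATES

Our lower bounds allow much stronger operations. Let $k\ge2$. A *$k$-row certificate* of $v(P)>B$, in a given formulation, is a finite rooted tree. Each node carries a list of linear inequalities, called rows. The root carries (3) and the row "cost $\le B$". Every node is of one of three types.

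- *Cut.* Choose $k$ non-negative combinations of the current rows. The only child receives one more row, which must hold at every point of $X$ satisfying these $k$ combinations.
- *Branch.* Choose two inequalities such that every point of $X$ satisfies at least one. Each of the two children receives one of them as an additional row.
- *Leaf.* The list contains $0\le-1$.

The *size* of the certificate is its number of nodes. Neither the coefficients nor the effort spent in finding a cut is restricted. The definition covers the following operations.

- Every inequality valid for $X$, such as an $(l,S)$ inequality, is a cut.
- Every inequality valid for $X$ together with $k$ capacity rows is a cut. This includes single-period cover and flow cover inequalities and the two-period cuts of [1].
- Let $k$ polyhedra cover $X$, and let an inequality hold on the intersection of each of them with $\operatorname{conv}X$ and the current rows. By linear programming duality, one combination of the rows suffices for each polyhedron, so the inequality is a cut. In particular, $k=2$ covers all split, Gomory, mixed-integer rounding and elementary cuts.
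- If the linear or Lagrangian bound at a node exceeds $B$, no point of $\operatorname{conv}X$ satisfies its rows. By Farkas' lemma, one combination is violated throughout $X$, so $0\le-1$ is a cut.

Thus a branch-and-cut or branch-cut-and-price run made of these operations gives a certificate of size proportional to its number of nodes and cuts. Global cuts derived from global rows are placed at the top of the tree. Dominance arguments, and the reuse elsewhere of inequalities learned from a whole subtree, are outside the definition.

In the sequence $P''$, $P'$, $P^F$, $P$, each set $X$ maps affinely into the next, preserving set-ups, cost and capacity use. The middle map is $w_{it\tau}=d_{i\tau}\sum_{j\ge\tau}x_{itj}$. By substitution, a certificate in one formulation gives a certificate of the same size in each earlier formulation of this sequence. We show that the converse fails at the first two steps.

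### 3.3. MAIN RESULTS

In the next two theorems, $n\ge2$ and $k\ge2$ are integers, $0<\varepsilon<1$, and $c>0$ is an absolute constant. The instances have $a_i=1$, and their data are non-negative integers of magnitude $O(n^2)$. Their costs vary with the product and the period.

THEOREM 1

There is an instance $\mathcal I_n$ with $2n^2+4n$ products, $5n^2+1$ periods, $v(P_3)\le7n+1$ and $v(P)=8n$, with the following properties.

(a) Two rounds comprising $5n^2+2n$ elementary cuts raise the linear relaxation of $P'$ to $8n$.

(b) Every $k$-row certificate of $v(P)>(7+\varepsilon)n$ in $P$ or $P^F$ has a size $S$ with

$$\log S\ \ge\ c\,\frac{(\varepsilon^2n)^{1/3}}{k\log^2n}.\tag{8}$$

THEOREM 2

There is an instance $\mathcal J_n$ with $3n^2+4n$ products, $6n^2+1$ periods, $v(P_3)\le7n+1$ and $v(P)=8n$, with the following properties.

(a) Two rounds comprising $5n^2+2n$ elementary cuts raise the linear relaxation of $P''$ to $8n$.

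(b) Every $k$-row certificate of $v(P)>(7+\varepsilon)n$ in $P$, $P^F$ or $P'$ has a size $S$ satisfying (8).

The bound in theorem 1(a) can be obtained without knowing the structure of the instance. The effect of two rounds of *all* elementary cuts is described by a linear program of polynomial size, obtained by applying the disjunctive construction of [4] to every set-up variable and repeating once.

## 4. Description of the instances

### 4.1. DATA

Let $U$ and $E$ be the vertex set and the edge set of the complete bipartite graph $K_{n,n}$.

In $\mathcal I_n$, period 1 has capacity $2n^2$. It is followed by one block of five consecutive periods $(e,1),\dots,(e,5)$ for each edge $e$, each period having capacity 2. We also write $(e,u)$ for $(e,1)$ if $u$ is the left end of $e$, and for $(e,2)$ if $u$ is the right end.

There are two products $A_e,D_e$ for each edge and two products $R_u,H_u$ for each vertex. Each has a set of *regular* periods.

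| Product | Demand | Regular periods | Special cost |
|---|---|---|---|
| $A_e$ | 2 in $(e,3)$ and 2 in $(e,4)$ | $(e,1),\dots,(e,4)$ | 2 per unit of inventory entering $(e,4)$ |
| $D_e$ | 2 in period $T$ | $(e,4),(e,5)$ | set-up cost 3 in $(e,4)$ |
| $R_u$ | 1 in period $T$ | $(e,5)$ for $e\ni u$ | none |
| $H_u$ | $2n$ in period $T$ | 1, and $(e,u)$ for $e\ni u$ | set-up cost 1 in period 1 |

Production outside the regular periods costs $\Lambda=16n^2$ per unit. All other costs and demands are zero.

The instance $\mathcal J_n$ is obtained by three changes for each edge $e$.

- Insert a period $(e,3')$ of capacity 2 between $(e,3)$ and $(e,4)$. It is regular for $A_e$.
- Charge $\Lambda$ per unit of inventory of $A_e$ entering $(e,3')$.
- Add a product $F_e$ with demand 2 in period $T$ and regular periods $(e,3)$ and $(e,3')$.

We use the following abbreviations:

- $y_e$ is the set-up variable of $D_e$ in $(e,4)$;
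- $y_u$ is the set-up variable of $H_u$ in period 1;
- $z_e$ is the inventory of $A_e$ entering $(e,4)$;
- $\xi\ge0$ is the total of all quantities charged at the rate $\Lambda$.

In both instances the objective is

$$3\sum_e y_e+\sum_u y_u+2\sum_e z_e+\Lambda\xi.\tag{9}$$

The construction works as follows. Making $R_u$ in the block of $e$ pushes $D_e$ into $(e,4)$, which in turn pushes $A_e$ earlier. Room is then needed in $(e,1)$ or $(e,2)$, and it is created by paying for a set-up at one end of $e$. A cheap schedule must therefore select edges that meet all vertices, and vertices that meet all selected edges.

### 4.2. TRIAL SCHEDULES

Let $M$ be a perfect matching, with indicator $\chi_e$. Let $C\subseteq U$, and let $G_C$ be the set of edges with an end in $C$, with indicator $\gamma_e$. Assign each edge of $G_C$ to an end in $C$, taking the left end if there is a choice. Put $\gamma_{eu}=1$ if $e$ is assigned to $u$, and $\gamma_{eu}=0$ otherwise.

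The *trial schedule* of $(M,C)$ sets $y_e=\chi_e$, sets $y_u=1$ exactly for $u\in C$, and sets all other set-up variables to 1. Its production is as follows.

- For the first demand of $A_e$: $2\gamma_{eu}$ in $(e,u)$ and $2(1-\gamma_e)$ in $(e,3)$.
- For the second demand of $A_e$: $2(1-\chi_e)$ in $(e,4)$, and $2\chi_e$ in the period just before $(e,4)$.
- For $D_e$: $2\chi_e$ in $(e,4)$ and $2(1-\chi_e)$ in $(e,5)$.
- For $R_u$: $\chi_e$ in $(e,5)$, for each $e\ni u$.
- For $H_u$: $2(1-\gamma_{eu})$ in $(e,u)$, for each $e\ni u$, and the remainder in period 1.
- For $F_e$, in $\mathcal J_n$: $2\chi_e$ in $(e,3)$ and $2(1-\chi_e)$ in $(e,3')$.

LEMMA 1

Consider $\mathcal I_n$ in formulation $P^F$, or $\mathcal J_n$ in formulation $P'$. The trial schedules are represented by points

$$\zeta(M,C)=\zeta^1(M)+\zeta^2(C)\in X\tag{10}$$

of cost $7n+|C|$. The load of period $(e,3)$ is $2+2\chi_e-2\gamma_e$, and all other capacity constraints hold.

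*Proof*

All demands are met on time, and production occurs only in regular periods that are set up. We have $\xi=0$ and $z_e=2\chi_e$, so (9) equals $3n+|C|+4n$. Period 1 has load $2|G_C|\le2n^2$, period $(e,3)$ has the stated load, and every other period has load 2.

For (10), it suffices that each set-up, assignment or arc variable depend on $M$ alone or on $C$ alone. For $\mathcal I_n$, the list above specifies the variables $w_{it\tau}$ and shows this directly.

For $\mathcal J_n$, consider first a product $i$ with a single demand $d$. Send $x_{it}/d$ along the path $1\to t\to T+1$, omitting the first arc if $t=1$. That first arc covers no demand and needs no set-up. These flows satisfy (6), and depend only on $M$ or only on $C$.

For $A_e$, use a single path. It goes from node 1 to the period that makes the first demand, and from there to node $(e,3')$. This part depends only on $C$. It then goes to $T+1$, directly if $\chi_e=1$ and through $(e,4)$ otherwise. This part depends only on $M$. □

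If $C$ is the left side of the graph, the trial schedule is feasible, so $v(P)\le8n$. Next, average $\zeta(M,\{u\})$ over all $M$ and all left vertices $u$. Both $\chi_e$ and $\gamma_e$ have mean $1/n$, so this point of $\operatorname{conv}X$ satisfies (3). Hence $v(P_3)\le7n+1$.

## 5. Two rounds of cuts

In this section we treat $\mathcal I_n$ in formulation $P'$ and $\mathcal J_n$ in formulation $P''$. For $u\in e$, define a linear expression $V_{eu}$ as follows.

- In $\mathcal I_n$, call an arc of $A_e$ *long* if it covers both demands. Then $V_{eu}$ is twice the flow on the long arcs leaving $(e,u)$.
- In $\mathcal J_n$, $V_{eu}$ is the total weight of the paths of $A_e$ that make the first demand in $(e,u)$ and the second in $(e,3')$.

On a trial schedule, $V_{eu}$ equals the product $\chi_e\gamma_{eu}$. By (10), no linear expression in the variables of lemma 1 can do this.

Let $r_{eu}$ be the production of $R_u$ in $(e,5)$. Put $r_e=\sum_{u\in e}r_{eu}$ and $V_e=\sum_{u\in e}V_{eu}$.

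LEMMA 2

Every point of the linear relaxation satisfies:

$$0\le r_{eu}\le1,\qquad\sum_{e\ni u}r_{eu}\ge1-\xi,\tag{11}$$

$$r_e\le\min\{z_e,2y_e\}+\xi,\tag{12}$$

$$\sum_{e\ni u}V_{eu}\le ny_u+\xi,\tag{13}$$

$$0\le V_{eu}\le\min\{1,z_e\},\qquad V_e\ge z_e-1-\xi.\tag{14}$$

*Proof*

The total production of $R_u$ is 1, which gives (11).

Let $q$ be the production of $D_e$ in $(e,4)$. At most $2-r_e$ units of $D_e$ fit in $(e,5)$, so $q\ge r_e-\xi$. By (6), $q\le2y_e$. At most $2-q$ units of $A_e$ fit in $(e,4)$, so $z_e\ge q$. This proves (12).

In both instances, the production of $A_e$ in $(e,u)$ is at least $2V_{eu}$. In particular $V_{eu}\le1$. The $n$ periods $(e,u)$ with $e\ni u$ have total capacity $2n$, of which $H_u$ takes at least $2n-2ny_u-\xi$. This proves (13).

In $\mathcal I_n$, the inventory $z_e$ is twice the total flow on the long arcs, so $V_{eu}\le z_e$. A long arc produces 4 units per unit of flow. The long arcs leaving $(e,3)$ therefore carry at most $1/2$, and those leaving irregular periods carry at most $\xi/4$. Thus $z_e\le V_e+1+\xi/2$, which gives (14).

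In $\mathcal J_n$, let $\phi$ be the weight of the paths of $A_e$ that make the second demand in $(e,3')$. Let $\xi_1$ be the inventory of $A_e$ entering $(e,3')$, and let $\xi_2$ and $\xi_3$ be the irregular production of $F_e$ and $A_e$. Then $\xi_1+\xi_2+\xi_3\le\xi$ and $z_e=2\phi+\xi_1\ge V_{eu}$.

In $(e,3)$ and $(e,3')$ together, $F_e$ leaves at most $2+\xi_2$ units of capacity to $A_e$, which uses $2\phi$ of them in $(e,3')$. So the paths making the first demand in $(e,3)$ weigh at most $1-\phi+\xi_2/2$. Those making it in an irregular period weigh at most $\xi_3/2$. Therefore

$$V_e\ge\phi-(1-\phi+\xi_2/2)-\xi_3/2\ge z_e-1-\xi.\qquad\square$$

*Proof of theorems 1(a) and 2(a)*

Put $\delta_e=z_e-r_e+\xi$, which is non-negative by (12). The first round consists of the $5n^2$ inequalities

$$V_e\ge r_e-y_e-2\xi\qquad\text{for }e\in E,\tag{15}$$

$$r_{eu}\le y_e+\xi\qquad\text{for }e\in E\text{ and }u\in e,\tag{16}$$

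$$V_{eu}\le y_e+\delta_e\qquad\text{for }e\in E\text{ and }u\in e.\tag{17}$$

If $y_e=0$, then $r_e\le\xi$ by (12). This gives (15) and (16), and also $\delta_e\ge z_e\ge V_{eu}$, which is (17). If $y_e=1$, then (15) follows from (12) and (14), while (16) and (17) follow from $r_{eu}\le1$ and $V_{eu}\le1$. So these are elementary cuts.

The second round consists of the $2n$ inequalities

$$\sum_{e\ni u}V_{eu}\le y_u-1+\sum_{e\ni u}(y_e+\delta_e)+(n+2)\xi\qquad\text{for }u\in U.\tag{18}$$

If $y_u=1$, then (18) follows from (17). If $y_u=0$, its left side is at most $\xi$ by (13). Its right side is at least $\xi$, because (11) and (16) give $\sum_{e\ni u}y_e\ge1-(n+1)\xi$. So these too are elementary cuts.

Sum (15) over all edges and (18) over all vertices, and eliminate $\sum_eV_e$. Each edge has two ends, so

$$3\sum_ey_e+\sum_uy_u+2\sum_ez_e\ \ge\ 3\sum_er_e+2n-(6n^2+4n)\xi.$$

By (11), $\sum_er_e\ge2n(1-\xi)$. The right side is therefore at least $8n-(6n^2+10n)\xi\ge8n-\Lambda\xi$. Hence (9) is at least $8n$ after the two rounds. Together with section 4.2, this also proves $v(P)=8n$. □

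## 6. The size of certificates

We now work in either setting of lemma 1, and use nothing else about the instances. We turn a certificate into a circuit that distinguishes perfect matchings from the graphs $G_C$ with $C$ small. We then show that such circuits are large.

### 6.1. FROM CERTIFICATES TO MONOTONE CIRCUITS

Let $\Omega$ be a product of finitely many finite sets of reals, and consider functions from $\Omega$ to totally ordered sets. We say that $g$ *depends monotonically* on $g_1,\dots,g_j$ if

$$g_i(\omega)\le g_i(\omega')\text{ for all }i\quad\Longrightarrow\quad g(\omega)\le g(\omega').$$

A *$k$-circuit* is a sequence of functions that begins with the coordinates. Each later member, called a *gate*, depends monotonically on at most $k$ earlier members. Constant gates are allowed. The last gate is the *output*, and the number of members is the *length*. Every member is non-decreasing in $\omega$. We identify $\{0,1\}^E$ with the subsets of $E$.

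LEMMA 3

Suppose that $v(P)>(7+\varepsilon)n$ has a $k$-row certificate of size $S$. Then there is a $k$-circuit on $\{0,1\}^E$, with at most $k(S+T)S^{1+2\log n}$ gates, whose output is 1 on every perfect matching and 0 on every $G_C$ with $|C|\le\varepsilon n$.

*Proof*

The cut step below follows [14,22]. The binary search in the smaller subtree is an idea of [15].

Throughout, $M$ ranges over the perfect matchings and $C$ over the sets of at most $\varepsilon n$ vertices. For a row $q$, written $\ell\zeta\le\ell_0$, put

$$\alpha_q(M)=\ell\zeta^1(M),\qquad\beta_q(C)=\ell_0-\ell\zeta^2(C).$$

Then $\zeta(M,C)$ satisfies $q$ if and only if $\alpha_q(M)\le\beta_q(C)$. Let $\Omega_q$ be the finite set of all values of $\alpha_q$ and $\beta_q$. A maximum of $\alpha_q$ over an empty set is understood to be $\min\Omega_q$.

For each node, we build a circuit on the product of the sets $\Omega_q$ over its rows. Its output $f$ takes values in $\{0,1\}$ and satisfies

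$$f(\omega)=1\text{ if }\omega\ge\alpha(M)\text{ for some }M,\qquad f(\omega)=0\text{ if }\omega\le\beta(C)\text{ for some }C.\tag{19}$$

We proceed from the leaves upward. Every node has at most $S+T$ rows. Put $Q=k(S+T)$ and $L=n^2$.

*Leaf.* The row $q$ that reads $0\le-1$ has $\alpha_q=0$ and $\beta_q=-1$. Take $f=1+\omega_q$. The length is at most $Q$.

*Cut.* Let $q'$ be the new row and $f'$ the output of the child. Let $\mu_{jq}\ge0$ be the multipliers of the $k$ combinations. Compute $\Sigma_j(\omega)=\sum_q\mu_{jq}\omega_q$ by successive additions. Then use one gate for

$$\eta(\omega)=\max\{\alpha_{q'}(M):\ \Sigma_j(\alpha(M))\le\Sigma_j(\omega)\text{ for }j=1,\dots,k\},$$

and put $f(\omega)=f'(\omega,\eta(\omega))$.

If $\omega\ge\alpha(M)$, then $\eta(\omega)\ge\alpha_{q'}(M)$, so $f(\omega)=1$. Suppose instead that $\omega\le\beta(C)$. For every $M$ admitted in the maximum, $\zeta(M,C)$ lies in $X$ and satisfies the $k$ combinations, so it satisfies $q'$. Hence $\eta(\omega)\le\beta_{q'}(C)$ and $f(\omega)=0$. The length exceeds that of the child by at most $Q$.

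*Branch.* Let $q_1,q_2$ be the new rows and $f_1,f_2$ the outputs of the children, where the first child has the smaller subtree. Define

$$\mathcal M(\omega)=\{M:\ f_1(\omega,\alpha_{q_1}(M))=1\},\qquad\eta(\omega)=\max_{M\in\mathcal M(\omega)}\alpha_{q_2}(M),$$

and put $f(\omega)=f_2(\omega,\eta(\omega))$.

If $\omega\ge\alpha(M)$, then $M\in\mathcal M(\omega)$, so $\eta(\omega)\ge\alpha_{q_2}(M)$ and $f(\omega)=1$. Suppose that $\omega\le\beta(C)$. Every $M\in\mathcal M(\omega)$ has $\alpha_{q_1}(M)>\beta_{q_1}(C)$, by (19) for $f_1$. So $\zeta(M,C)$ violates $q_1$ and must satisfy $q_2$. Hence $\eta(\omega)\le\beta_{q_2}(C)$ and $f(\omega)=0$.

It remains to compute $\eta$. Sort the at most $n!$ values of $\alpha_{q_1}$ into a list of length $2^L-1$, repeating values as necessary. Since $f_1(\omega,\lambda)$ is non-decreasing in $\lambda$, a binary search with $L$ evaluations finds the entries $\lambda$ at which it equals 1. Let $\sigma_j(\omega)$ be the string of the first $j$ answers, and order strings lexicographically. The string $\sigma_L$ is the binary expansion of the number of accepted entries. Thus $\eta$ depends monotonically on $\sigma_L$.

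The string $\sigma_0$ is constant. Given $\sigma_j$, the next entry $\lambda$ to be tested is a function of $\sigma_j$. For each member $g$ of the first child's circuit, introduce the lexicographically ordered pair

$$\hat g(\omega)=\big(\sigma_j(\omega),\ g(\omega,\lambda)\big).$$

If $g$ is a constant or a coordinate, $\hat g$ depends monotonically on $\sigma_j$ and at most one coordinate of $\omega$. Otherwise, let $g$ depend monotonically on members $g_i$, and suppose that $\hat g_i(\omega)\le\hat g_i(\omega')$ for all $i$. Either $\sigma_j(\omega)<\sigma_j(\omega')$, or the strings agree and both evaluations use the same $\lambda$. In both cases $\hat g(\omega)\le\hat g(\omega')$. So every $\hat g$ is a valid gate, and $\hat f_1=\sigma_{j+1}$.

If the children's circuits have lengths $l_1$ and $l_2$, the new circuit has length at most $Ll_1+l_2+1$.

*Length.* By induction, a subtree with $N$ nodes gives length at most $QN^{1+\log L}$. Only the branch step needs comment. Its subtrees have sizes with $N_1+N_2+1=N$ and $N_1\le N/2$, so

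$$LN_1^{1+\log L}+N_2^{1+\log L}\le(N_1+N_2)N^{\log L}.$$

*Root.* Let $q$ be the capacity row of $(e,3)$. By lemma 1, there is a constant $b_e$ such that $\alpha_q(M)=b_e+2\chi_e$ and $\beta_q(C)=b_e+2\gamma_e$. For an input $G\in\{0,1\}^E$, substitute $\omega_q=b_e+2G_e$. Every other root row holds for all pairs $(M,C)$, and we substitute the constant $\max_M\alpha_q(M)$. Then $G=M$ gives $\omega\ge\alpha(M)$, and $G=G_C$ gives $\omega\le\beta(C)$. The lemma follows from (19). □

### 6.2. SUNFLOWERS OF MATCHINGS

We use the following form of the spread lemma of [2,23], stated as theorem 3 in [6]. (The case $j=1$ is immediate.)

LEMMA 4 [6]

There is a constant $b\ge1$ with the following property. Let $j\ge1$, $0<p,\kappa\le1/2$ and $\rho\ge bp^{-1}\log(j/\kappa)$. Consider a family of at least $\rho^j$ sets of size $j$, such that each non-empty set $Z$ lies in at most $\rho^{j-|Z|}$ members. Then a random set, containing each element independently with probability $p$, contains a member with probability at least $1-\kappa$.

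From now on, $C$ contains each vertex independently with probability $p\le1/2$, and $M$ is a uniformly random perfect matching. For an integer $m\ge1$, put

$$\kappa=n^{-4km},\qquad\rho=5bp^{-1}km\log n.\tag{20}$$

Then $\rho\ge bp^{-1}\log(2km/\kappa)$. The next lemma is the colouring argument of [8], applied to the graphs $G_C$.

LEMMA 5

Let $1\le\ell\le km$, and let $\mathcal F$ be a family of more than $(3km\rho^2)^\ell$ matchings with $\ell$ edges. There are a non-empty subfamily $\mathcal F'$ and a matching $K$, properly contained in each member of $\mathcal F'$, such that

$$\Pr\{K\cup G_C\text{ contains a member of }\mathcal F'\}\ge1-\kappa.$$

*Proof*

Colour the vertices independently and uniformly with $\ell$ colours. Call a member *good* if both ends of each of its edges have the same colour and its edges have distinct colours. This has probability $\ell!/\ell^{2\ell}\ge(3\ell)^{-\ell}$. Fix a colouring with more than $\rho^{2\ell}$ good members. A good member is determined by its vertex set.

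Choose a maximal set $Z$ that lies in more than $\rho^{2\ell-|Z|}$ of these vertex sets. The empty set qualifies, and no set of $2\ell$ or more vertices does. Let $\mathcal F'$ consist of the good members whose vertex sets contain $Z$. Let $K$ join the pairs of equally coloured vertices of $Z$. It is a proper subset of each member of $\mathcal F'$.

By the maximality of $Z$, the vertex sets of the members of $\mathcal F'$, with $Z$ removed, satisfy the hypothesis of lemma 4. So with probability at least $1-\kappa$, some member has all its vertices in $Z\cup C$. Each of its edges outside $K$ then has an end in $C$. □

### 6.3. A LOWER BOUND FOR CIRCUITS

The next proof follows the approximation method of [8,24], with real values treated as in [22]. For Boolean circuits, lower bounds with a gap in the matching size are already known; see [3], where one is used. We need arbitrary ordered values and $k$ arguments per gate.

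LEMMA 6

Suppose that $36km\rho^2\le n$. Consider a $k$-circuit with 0–1 output, equal to 1 on every perfect matching and to 0 on every $G_C$ with $|C|\le4pn$. It has at least $2^{m-1}$ gates.

*Proof*

Relabel all values as reals, keeping those of the output. Each gate can be written $g=\varphi(g_1,\dots,g_k)$, where $\varphi$ is non-decreasing on $\mathbb R^k$ and has finite range. Indeed, let $\varphi(\lambda_1,\dots,\lambda_k)$ be the largest $g(G)$ such that $g_i(G)\le\lambda_i$ for all $i$, or the least value of $g$ if there is no such $G$.

A *valuation* is a real function $\nu$ on the matchings with at most $km$ edges, including the empty one. Put

$$[\nu](G)=\max_{K\subseteq G}\nu(K),\qquad[\nu]_m(G)=\max_{K\subseteq G,\ |K|\le m}\nu(K).$$

We attach to each member $g$ of the circuit a valuation $\nu$ and the approximation $\tilde g=[\nu]_m$. For the coordinate $e$, take $\nu(K)=1$ if $e\in K$ and $\nu(K)=0$ otherwise, so that $\tilde g=g$.

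For a gate, put $g^*=\varphi(\tilde g_1,\dots,\tilde g_k)$ and start from $\nu(K)=g^*(K)$. By monotonicity, $[\nu]\le g^*$. Equality holds on perfect matchings, because the union of the $k$ submatchings attaining the values $\tilde g_i(M)$ has at most $km$ edges.

Call a pair $(K,\lambda)$ *eligible* if $\lambda$ is in the range of $\varphi$, $\lambda>\nu(K)$, and

$$\Pr\{[\nu](K\cup G_C)\ge\lambda\}\ge1-\kappa.$$

While an eligible pair exists, take one with the largest $\lambda$ and reset $\nu(K)=\lambda$. A reset creates no eligible pair with a larger value. The chosen values therefore never increase, and each $K$ is reset at most once. The final valuation defines $\tilde g$.

A reset changes $[\nu](G_C)$ only if $K\subseteq G_C$ and $[\nu](K\cup G_C)<\lambda$, an event of probability at most $\kappa$. There are at most $(n^2+1)^{km}\le n^{3km}$ resets. Since $\tilde g\le[\nu]$,

$$\Pr\{\tilde g(G_C)>g^*(G_C)\}\le n^{-km}\le2^{-m}.\tag{21}$$

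Call a non-empty matching *essential* if its final value exceeds that of each of its proper subsets. At most $(3km\rho^2)^\ell$ essential matchings have $\ell$ edges. Otherwise lemma 5 would give $\mathcal F'$ and $K$, and the pair formed by $K$ and the least value on $\mathcal F'$ would be eligible.

A fixed matching with $\ell$ edges lies in $M$ with probability $(n-\ell)!/n!\le(3/n)^\ell$. So $M$ contains an essential matching with $\ell$ edges with probability at most $(9km\rho^2/n)^\ell\le4^{-\ell}$. The maximum $[\nu](M)$ is at least $g^*(M)$, and it is attained at an empty or essential matching. Summing over $\ell>m$, and then over $\ell\ge1$, gives

$$\Pr\{\tilde g(M)<g^*(M)\}\le2^{-m},\tag{22}$$

$$\Pr\{\tilde g(M)>\nu(\emptyset)\}\le1/3.\tag{23}$$

Suppose that there are fewer than $2^{m-1}$ gates. Let $f$ be the output and $\nu$ its valuation. If none of the events in (21) occurs, induction along the circuit gives $\tilde f(G_C)\le f(G_C)$. This has probability greater than $1/2$. By Markov's inequality, $|C|\le4pn$ has probability at least $1/2$. For some $C$ both hold, so $\nu(\emptyset)\le\tilde f(G_C)\le0$.

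In the same way, (22) gives $\tilde f(M)\ge f(M)=1$ with probability greater than $1/2$. This contradicts (23). □

*Proof of theorems 1(b) and 2(b)*

By section 3.2, it suffices to consider $P^F$ for $\mathcal I_n$ and $P'$ for $\mathcal J_n$. Put

$$p=\frac\varepsilon4,\qquad\Delta=\frac1k\left(\frac{p^2n}{900\,b^2\log^2n}\right)^{1/3}.$$

Every certificate has $S\ge2$, so (8) holds with a suitable $c$ whenever $\Delta<2$.

Otherwise $k\le n$, and $m=\lfloor\Delta\rfloor$ satisfies $m-1\ge\Delta/3$. By (20), it also satisfies $36km\rho^2\le n$. Lemmas 3 and 6 give

$$2^{m-1}\le k(S+T)S^{1+2\log n}.$$

Since $T\le6n^2+1$, the logarithm of the right side is $O(\log S\log n)$. Hence $\log S=\Omega(\Delta/\log n)$ with an absolute constant, which implies (8). □

## 7. Conclusions

Formulations that are tied in the ranking of relaxations of [9] can be far apart once cuts are added.

- On the *relative power of cutting planes*, every classical or facility location certificate can be rewritten in the shortest path variables at the same size. The converse can require $2^{\Omega(T^{1/6}/\log^2T)}$ steps for fixed $k$, even if one asks for only 88% of the optimum.
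- On the *partitioned approach*, shortest path cuts only change the arc costs of the subproblems, and $O(T)$ of them close the gap of $\mathcal I_n$. On $\mathcal J_n$, no polynomial number of such cuts closes a fixed fraction of the gap for fixed $k$, even with branching. Yet $O(T)$ cuts in the master variables close all of it.

These are worst-case statements. Our instances use time-varying costs, and we have not optimized the ratio $8/7$ or the exponent $1/6$. We leave open whether a constant-factor separation holds with stationary costs, and whether the facility location formulation can be separated from the classical one in the same way.
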